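\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\xv}{\vec{x}}
\newcommand{\yv}{\vec{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Faster Sub-string Matching from an Optimal-Size Sketch of a Random Text by Hashing Fourier Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random binary text of length $N$ is compressed off line, and the resulting sketch alone is used to locate a query of length $M=\Theta(N^\mu)$, $0<\mu<1$, with up to $\eta M$ mismatches. The text is uniformly random apart from segments that recur up to $L$ times. For $\eta\le 1/6$, Janakiraman, Vem, Narayanan and Chamberland store $O((N/M)\log N)$ Fourier coefficients and answer a query in time $\tilde O(N/M+LM)$. For all fixed $\eta<1/2$ and $\epsilon>0$, we store $O((N/M)\log N)$ bits and answer a query in expected time
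\[
O\Big(M\log N+N^{\epsilon}\big((N/M)^{4\eta(1-\eta)}+L\big)\Big).
\]
With high probability, every position within distance $\eta M$ is reported and none beyond $(\eta+\epsilon)M$. The query may depend on the text in any way, but not on the random choices of the scheme. For $0<\eta<1/2-\epsilon$, the sketch size is optimal up to a constant factor. If also $\max\{M,L\}\ge (N/M)^{4\eta(1-\eta)}$ and $L\le N/M$, the exponent of the query time is within $\epsilon$ of the best possible for that size.
\end{abstract}

\section{Introduction and Problem Statement}

We are given a text $\xv\in\{\pm1\}^N$ and may compute a sketch of it in advance. Later a query $\yv\in\{\pm1\}^M$ arrives. A decoder that sees only $\yv$ and the sketch must find where $\yv$ occurs in $\xv$. A substring $\xv[\tau:\tau+M-1]$ is called the \emph{window} at $\tau$. Throughout, $M=\Theta(N^\mu)$ for a fixed $\mu\in(0,1)$.

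{\bf Approximate Pattern Matching:} Position $\tau$ is a \emph{match} if its window is within Hamming distance $K=\eta M$ of $\yv$. We call the decoder's output \emph{correct} if it contains every match and no position at distance greater than $(\eta+\epsilon)M$.

{\bf Exact Pattern Matching:} This is the case $\eta=0$.

The costs of interest are the size of the sketch and the query time. As in \cite{JVNC}, the text is random but may contain repeats. We use the following model.

\begin{definition}
For $L\ge1$, a random text is \emph{$L$-repetitive} if every window is uniform on $\{\pm1\}^M$ and has the following property. There are at most $L+1$ intervals of $M$ positions such that the window is independent of each single substring of length at most $M$ that avoids these intervals.
\end{definition}

An i.i.d.\ uniform text is $1$-repetitive. In the \emph{planted model}, which is the setting of \cite{JVNC}, a uniform query is written into $L$ disjoint windows of an otherwise i.i.d.\ text. Each copy has at most $\eta M$ errors, placed independently of the symbols. Given the positions and the errors, this text is $L$-repetitive.

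In the planted model the tolerance $\epsilon$ costs nothing. At an unplanted position $s$, the correlation $\sum_i x[s+i]y[i]$ has mean zero, and each underlying random sign enters at most two terms. By the bounded differences inequality, all unplanted positions are at distance $(1/2-o(1))M$ with high probability. If $\eta+\epsilon<1/2$, a correct output is then exactly the set of planted positions.

With the whole text at hand, the FFT gives all distances in time $O(N\log N)$. Andoni, Hassanieh, Indyk and Katabi \cite{AHIK} obtained sub-linear time for random texts. Chan \emph{et al.}\ \cite{CGKKP} and Jin and Kociumaka \cite{JK} did so for gap versions on arbitrary texts. These algorithms do no preprocessing, so they must read $\Omega(N/M)$ text symbols. Indexes for $K$ mismatches \cite{CGL,BBM} keep the text and have bounds exponential in $K$. The size of pattern matching sketches was studied by Bar-Yossef \emph{et al.}\ \cite{BJKK}. Janakiraman \emph{et al.}\ \cite{JVNC} combined a small sketch with sub-linear query time, by recovering the peaks of the correlation with a sparse Fourier transform.

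\section{Main Results and Relation to Prior Work}

Put $\rho=1-2\eta$ and $\kappa=1-\rho^2=4\eta(1-\eta)<1$. As in \cite{JVNC}, an arithmetic operation on complex numbers takes unit time. The sketch is measured in bits and includes all randomness that the decoder needs. Implied constants depend on $\mu,\eta,\epsilon$.

\begin{theorem}\label{thm:main}
Fix $0<\mu<1$, $0\le\eta<1/2$ and $\epsilon>0$. There is a randomized scheme whose sketch has $O((N/M)\log N)$ bits and is built in time $O(N\log N)$. With probability $1-O(N^{-2})$, an $L$-repetitive text is such that the following hold for each query $\yv\in\{\pm1\}^M$, over the random choices of the scheme.
\begin{enumerate}
\item The output is correct with probability $1-O(N^{-2})$.
\item The query time is
\[
O\Big(M\log N+N^\epsilon\big((N/M)^{\kappa}+L\big)\Big),
\]
both in expectation and with probability $1-O(N^{-\epsilon/2})$.
\end{enumerate}
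The scheme does not need to know $L$.
\end{theorem}

The main result of \cite{JVNC} is for the planted model with $\eta\le1/6$ and $L=N^\lambda$. It stores $O((N/M)\log N)$ complex numbers and has query time $O(\max\{N^{1-\mu}\log^2N,N^{\mu+\lambda}\log N\})$. Up to $\epsilon$, Theorem~\ref{thm:main} changes the exponent of the query time
\[
\text{from}\quad\max\{1-\mu,\ \mu+\lambda\}\quad\text{to}\quad\max\{\mu,\ \kappa(1-\mu),\ \lambda\}.
\]
This is a polynomial gain unless $\lambda=0$ and $\mu\ge1/2$. The theorem also covers every error rate below $1/2$, and errors chosen by an adversary who knows the text. If $L$ is known, a cutoff makes the time bound worst-case, with failure probability still tending to zero.

The other natural competitor is near neighbor search. For $n$ random points and a query with correlation $\rho$ to one of them, near-linear space allows query time $n^{\kappa+o(1)}$ \cite{ALRW,Chr}. One can index $O(N/M)$ blocks of the text in this way and search once for each shift of the query; reductions of this kind appear in \cite{AHIK,CGKKP}. The cost is $M\cdot(N/M)^{\kappa+o(1)}$. Theorem~\ref{thm:main} turns this product into a sum. For $\eta=1/6$ and $\mu=\lambda=0.4$, the exponent is $0.8$ in \cite{JVNC}, about $0.73$ by near neighbor search, and $0.4+\epsilon$ here.

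A decoder need not read all of its query, so the term $M$ requires justification. The following converse supplies it.

\begin{theorem}\label{thm:lower}
Fix $0<\mu<1$ and $0<p<1/2$. Let $\xv$ be uniform, and let $\yv$ be the window at a uniform position $\tau$ with each symbol flipped independently with probability $p$. Suppose a decoder has an $S$-bit sketch, adaptively reads at most $T$ symbols of $\yv$, and outputs $\tau$ with probability at least $1/2$. Then $S=\Omega((N/M)\log N)$ and $T=\Omega(N/(S\log^3N))$.
\end{theorem}

For $0<\eta<1/2-\epsilon$, take $p=\eta/2$ and stop the decoder at four times its expected running time. It follows that our sketch size is optimal, and that every scheme with this size needs time $\Omega(M/\log^4N)$. Writing down $L$ planted positions takes time $L$. Hence, for $\lambda\le1-\mu$, our exponent is optimal up to $\epsilon$ whenever $\max\{\mu,\lambda\}\ge\kappa(1-\mu)$. At $\eta=1/6$ this includes all $\mu\ge5/14$. We do not prove that the term $(N/M)^\kappa$ is necessary. Our constants are very large, and we make no claim of practicality.

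The new ingredient of the algorithm is a hash that tolerates shifts without increasing the exponent $\kappa$. A shift by much less than $M/m$ multiplies a band of $m$ adjacent Fourier coefficients by nearly one common phase. For constant $m$, only $O(1)$ shifts of the query therefore matter, provided the phase is ignored. We encode each band by the best of $D$ Gaussian codewords. Ignoring the phase then adds $O(1)$ to a score of order $\sqrt{\log D}$, which is negligible for large $D$.

Several other ingredients are borrowed. Keys made of several Gaussian maximizers are used by Aum\"uller, Pagh and Silvestri \cite{APS} for aligned vectors. Storing a maximizer to estimate a delay appears in \cite{WKW}, and hashing that respects noiseless shifts in \cite{BDGIKK}. Our position identification step is the heavy coefficient search of Goldreich--Levin and Kushilevitz--Mansour \cite{GL,KM}, in the cyclic form of \cite{Man}. The first bound of Theorem~\ref{thm:lower} is a standard entropy argument, and the second builds on the method of Schramm and Steif \cite{SS}. For the related noiseless problem of generic discrete logarithms, adaptive algorithms achieve $ST^2=\tilde O(N)$ \cite{CK}, while Dinur, Keller and Marmor \cite{DKM} prove $ST+T^2=\Omega(N)$ for non-adaptive ones.

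\section{Notations}

We write $[n]=\{0,\dots,n-1\}$ and $\ee(u)=\exp(2\pi\sqrt{-1}\,u)$, and assume that $N$ is large. The parameters in Table~\ref{tab} are chosen from top to bottom. There, $G$ denotes the maximum of $D$ independent standard normal variables. A suitable $D$ exists because $\E G/\sqrt{2\ln D}\to1$.

\begin{table}[h!]
\centering
\begin{tabular}{cll}
\hline
\textit{Symbol} & \textit{Meaning} & \textit{Value}\\
\hline
$\gamma$ & Accuracy & $\min\{\epsilon,\rho\}/40$\\
$D,\ \nu$ & Codebook size, score scale & $\nu=\sqrt{2\ln D}$, with $\gamma\nu\ge4$ and $\E G\ge(1-\gamma)\nu$\\
$\beta,\ \zeta$ & Correlation thresholds & $0<\beta\le\gamma$ with $2\beta\,\E(2D)^{|G|/\gamma}\le1$; $\zeta=\beta^2/2$\\
$m$ & Band width & $\lceil16/(\gamma\zeta^2)\rceil$\\
$\ell,\ n$ & Block length, number of blocks & $\ell=\lfloor\gamma M\rfloor$, $n=\lfloor N/\ell\rfloor$\\
$P$ & DFT length & The power of two in $[2M,4M)$\\
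$v$ & Offset step & $\lfloor\gamma^2\ell/(16m)\rfloor$\\
$k$ & Key length & $\lceil\log_Dn\rceil$\\
$B$ & Number of tables & A large constant\\
$d$ & Samples per estimate & A large constant times $\log N$\\
\hline
\end{tabular}
\caption{Parameters. The quantities $\gamma,D,\nu,\beta,\zeta,m,B$ are constants.}
\label{tab}
\end{table}

\emph{Blocks} have length $\ell$ and are named by their starting positions $t\in\{0,\ell,\dots,(n-1)\ell\}$. Set $y[i]=0$ for $i\notin[M]$. For a block $t$ and an \emph{offset} $o\in[M]$, define sequences on $\mathbb Z_P$ by
\[
x_t[i]=x[t+i]/\sqrt\ell,\qquad y_o[i]=y[o+i]/\sqrt\ell\qquad(i\in[\ell]),
\]
and zero elsewhere. The DFT of $f$ is $\sum_i f[i]\ee(-\omega i/P)$. Let $X_t$, $Y_o$ and $Y$ be the DFTs of $x_t$, $y_o$ and $\yv/\sqrt\ell$. The symbol $\E_\omega$ denotes the average over $\omega\in\mathbb Z_P$. The \emph{band} of block $t$ at $\omega$ is
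\[
\bX_t(\omega)=m^{-1/2}\big(X_t(\omega),\dots,X_t(\omega+m-1)\big)\in\mathbb C^m,
\]
and $\bY_o(\omega)$ is defined in the same way. By Parseval's identity, $\E_\omega\|\bX_t\|^2=1$, $\E_\omega\|\bY_o\|^2\le1$ and $\E_\omega|Y|^2\le2/\gamma$. The correlation of block $t$ with the query is
\[
c_t(o)=\E_\omega\big[\overline{X_t(\omega)}\,Y(\omega)\,\ee(\omega o/P)\big],\qquad o\in\mathbb Z_P.
\]
For $o\in[M]$ we have $c_t(o)=\ip{x_t}{y_o}=\E_\omega\ip{\bX_t}{\bY_o}$.

\section{Description of the Algorithm}

The decoder first retrieves a few candidate blocks. It then finds the offsets at which each candidate correlates with the query, and finally checks the resulting positions. Each step has its own part of the sketch.

\subsection{Block Retrieval}

Let $\bU_t=\bX_t/\|\bX_t\|$, or a fixed unit vector if $\bX_t=0$. Let $\bV_o=\bY_o$ if $\|\bY_o\|\le1/\gamma$, and $\bV_o=0$ otherwise.

The sketch contains $B$ independent tables, each built as follows. For $j\in[k]$, draw a uniform frequency $\omega_j$ and $D$ codewords $\bg_{j,a}\in\mathbb C^m$, $a\in[D]$. All real and imaginary parts of the codewords are independent standard normal variables. The \emph{key} of block $t$ is the word in $[D]^k$ with letters
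\[
a_j(t)=\operatorname*{arg\,max}_{a\in[D]}\ \mathrm{Re}\,\ip{\bg_{j,a}}{\bU_t(\omega_j)}.
\]
The table stores the frequencies, the codewords and, for each key, the list of blocks with that key.

The decoder treats every table with every offset in $\mathcal O=v\mathbb Z\cap[M]$. Note that $|\mathcal O|=O(1)$. It skips the pair unless
\begin{equation}\label{eq:adm}
\sum_{j\in[k]}\|\bV_o(\omega_j)\|^2\le(1+\gamma)k.
\end{equation}
If \eqref{eq:adm} holds, it lists all keys $a\in[D]^k$ whose \emph{score} satisfies
\begin{equation}\label{eq:score}
\sigma_o(a):=\sum_{j\in[k]}\big|\ip{\bg_{j,a_j}}{\bV_o(\omega_j)}\big|\ \ge\ \theta:=(\rho-7\gamma)\nu k.
\end{equation}
The blocks stored under these keys are the \emph{candidates}.

The keys are listed by depth-first search. A prefix extends to a listed key exactly when its partial score, plus the largest possible term at each remaining letter, reaches $\theta$. The search thus has no dead ends and takes time $O(k)$ per key, after $O(k)$ preparation.

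The stored codewords are rounded to multiples of $1/N$, which changes each score by less than $1$. The scheme gives up if a coordinate exceeds $N$ in modulus, an event of exponentially small probability. Our analysis uses exact scores and leaves a margin of $1$ on both sides of $\theta$.

\subsection{Position Identification}

Put $C_1=10/\gamma^2$ and $C_2=4C_1/\gamma^2$. If $|X_t(\omega)|>C_1$, let $\tilde X_t(\omega)=0$. Otherwise obtain $\tilde X_t(\omega)$ by rounding the real and imaginary parts of $X_t(\omega)$ toward zero to multiples of $1/(2C_1)$. Each such value takes $O(1)$ bits. Define
\[
\tilde Y=Y\cdot\mathbf 1\{|Y|\le C_2\},\qquad R_t=\overline{\tilde X_t}\,\tilde Y.
\]

Fix powers of two $1=q_0<q_1<\dots<q_I=P$ with $q_i/q_{i-1}\le N^\gamma$ and $I=O(1)$. For each level $i\ge1$, draw $d$ independent uniform pairs $(\omega,u)\in\mathbb Z_P\times[q_i]$. The sketch stores these pairs and, for every block, the values $\tilde X_t(\omega)$ and $\tilde X_t(\omega+uP/q_i)$. For a residue $r$ modulo $q_i$, let $\hat E_{t,i}(r)$ be the average over the $d$ pairs of
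\begin{equation}\label{eq:est}
\mathrm{Re}\Big[R_t(\omega+uP/q_i)\,\overline{R_t(\omega)}\,\ee(ur/q_i)\Big].
\end{equation}

For a candidate $t$, the decoder starts with the single residue modulo $q_0$. At level $i$ it examines all lifts modulo $q_i$ of the surviving residues, and keeps those with $\hat E_{t,i}(r)\ge\rho^2/8$. It abandons $t$ if more than $16(C_1C_2)^2/\rho^2$ survive. Each final survivor $o\in[P]$ \emph{proposes} the position $t-o$, provided $0\le t-o\le N-M$.

\subsection{Verification}

Draw $d$ independent uniform residues modulo $M$. The sketch stores them, together with $x[i]$ for every $i$ in these residue classes. Each window contains exactly one position of each class. The decoder outputs a proposed position if its window disagrees with $\yv$ in at most a fraction $\eta+\epsilon/2$ of the $d$ samples.

\section{Performance Analysis}

The randomness of the text is used only in the next lemma, which is proved in Appendix~\ref{app:text}.

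\begin{lemma}\label{lem:text}
With probability $1-O(N^{-2})$, an $L$-repetitive text has the following property. There is a graph on the blocks, of maximum degree $O(L)$, such that for every block $t$ and every block $t'\ne t$ not adjacent to it,
\begin{equation}\label{eq:text}
\E_\omega|X_t|^4\le4,\qquad
\E_\omega\big(\|\bX_t\|^2-1\big)^2\le\zeta^2,\qquad
\E_\omega|\ip{\bX_t}{\bX_{t'}}|^2\le\zeta^2.
\end{equation}
\end{lemma}

For the rest of the proof of Theorem~\ref{thm:main}, fix such a text and an arbitrary query. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we have
\begin{equation}\label{eq:unit}
\E_\omega\|\bX_t-\bU_t\|^2\le\zeta^2.
\end{equation}
An incorrect output can arise from a failure of block retrieval, of position identification or of verification. We bound the three in turn.

\subsection{Block Retrieval}

Regard $\mathbb C^m$ as $\mathbb R^{2m}$. The letter $a_j(t)$ depends only on the components of the codewords along $\bU_t(\omega_j)$. The winning codeword therefore has the representation
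\begin{equation}\label{eq:win}
\bg_{j,a_j(t)}=G_j\,\bU_t(\omega_j)+\Pi_j\bg'_j.
\end{equation}
Here $\Pi_j$ is the real orthogonal projection that removes the direction $\bU_t(\omega_j)$, $G_j$ is a copy of $G$, and $\bg'_j$ is a standard Gaussian vector. All the $\omega_j,G_j,\bg'_j$ are independent.

\begin{lemma}\label{lem:retrieve}
For each match $\tau$ there is a block $t$ inside its window with $c_t(t-\tau)\ge\rho-2\gamma$. This block is a candidate with probability $1-O(N^{-3})$.
\end{lemma}

\begin{proof}
The window has inner product at least $\rho M$ with $\yv$. The blocks inside it cover all but at most $2\gamma M$ of its positions, so one of them has $c_t(o^*)\ge\rho-2\gamma$, where $o^*=t-\tau$.

Write $o^*=o+h$ with $o\in\mathcal O$ and $0\le h<v$. The cyclic shift $i\mapsto y_o[i+h]$ differs from $y_{o^*}$ by a vector of norm at most $\sqrt{2v/\ell}$, and its DFT is $\ee(\omega h/P)Y_o(\omega)$. Within one band, the factor $\ee(\omega h/P)$ varies by at most $2\pi mv/P$. Hence
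\[
\Big(\E_\omega\big\|\bY_{o^*}(\omega)-\ee(\omega h/P)\bY_o(\omega)\big\|^2\Big)^{1/2}\le\sqrt{2v/\ell}+2\pi mv/P\le\gamma.
\]
By Cauchy--Schwarz, $\E_\omega|\ip{\bX_t}{\bY_o}|\ge\rho-3\gamma$. Replacing $\bX_t$ by $\bU_t$ loses at most $\zeta\le\gamma$, by \eqref{eq:unit}. Replacing $\bY_o$ by $\bV_o$ then loses at most $\E_\omega[\|\bY_o\|\mathbf 1\{\|\bY_o\|>1/\gamma\}]\le\gamma$. Thus
\[
\E_\omega|\ip{\bU_t}{\bV_o}|\ge\rho-5\gamma.
\]

Consider one table. The score $\sigma_o(a(t))$ is a sum of $k$ independent nonnegative terms, each with second moment at most $2mD/\gamma^2$. By \eqref{eq:win} and Jensen's inequality given $\omega_j$, each term has mean at least
\[
\E G\cdot\E_\omega|\ip{\bU_t}{\bV_o}|\ge(\rho-6\gamma)\nu.
\]
As $\gamma\nu\ge4$, the mean score exceeds $\theta+1$ by at least $3k$. By Lemma~\ref{lem:tails}(a), the score is below $\theta+1$ with probability $e^{-\Omega(k)}$.

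The terms in \eqref{eq:adm} are independent, lie in $[0,\gamma^{-2}]$ and have mean at most $1$. So \eqref{eq:adm} fails with probability $e^{-\Omega(k)}$, by Hoeffding's inequality. Since $k=\Omega(\log N)$, one table misses $t$ with probability $O(N^{-c})$, where $c>0$ does not depend on $B$. Take $B\ge3/c$.
\end{proof}

\subsection{Position Identification}

\begin{lemma}\label{lem:position}
With probability $1-O(N^{-2})$, for every block $t$, the search on $t$ returns every $o\in[P]$ with $c_t(o)\ge\rho-2\gamma$.
\end{lemma}

\begin{proof}
Norms in this proof are taken with respect to $\E_\omega$. The first bound in \eqref{eq:text} gives $\|X_t-\tilde X_t\|_2\le2/C_1+1/C_1$. Therefore
\begin{align*}
\|\overline{X_t}Y-R_t\|_1&\le\|X_t-\tilde X_t\|_2\|Y\|_2+C_1\|Y-\tilde Y\|_1\\
&\le\frac3{C_1}\sqrt{\frac2\gamma}+\frac{2C_1}{\gamma C_2}\le\gamma.
\end{align*}
So $\tilde c_t(o):=\E_\omega[R_t(\omega)\ee(\omega o/P)]$ is within $\gamma$ of $c_t(o)$ for every $o$. Also $\sum_o|\tilde c_t(o)|^2=\|R_t\|_2^2\le(C_1C_2)^2$.

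Substitute $R_t(\omega)=\sum_o\tilde c_t(o)\ee(-\omega o/P)$ in \eqref{eq:est}. Averaging over $\omega$ and then over $u$ shows that its expectation is
\[
E_{t,i}(r)=\sum_{o\equiv r\ (\mathrm{mod}\ q_i)}|\tilde c_t(o)|^2.
\]
The terms \eqref{eq:est} are bounded by a constant, and there are $O(nP)=O(N)$ triples $(t,i,r)$. By Hoeffding's inequality and the choice of $d$, all estimates are within $\rho^2/16$ of their expectations with probability $1-O(N^{-2})$.

On this event every survivor has $E_{t,i}(r)\ge\rho^2/16$, so no block is abandoned. If $c_t(o)\ge\rho-2\gamma$, the residue of $o$ has $E_{t,i}\ge(\rho-3\gamma)^2\ge\rho^2/4$ at every level, so it survives.
\end{proof}

\subsection{Overall Probability of Error}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
There are at most $N$ matches. By Lemmas~\ref{lem:retrieve} and~\ref{lem:position}, all of them are proposed with probability $1-O(N^{-2})$. For each window, the verification samples are independent uniform positions in it. By Hoeffding's inequality and a union bound, with probability $1-O(N^{-2})$ the sampled mismatch rate of every window is within $\epsilon/2$ of the true rate. Every match is then accepted, and every position at distance greater than $(\eta+\epsilon)M$ is rejected.
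\end{proof}

\section{Sketching and Computational Complexity}

\subsection{Sketching Complexity}

A table has $D^k\le Dn$ lists holding $n$ blocks in total, so it takes $O(n\log N)$ bits. The values $\tilde X_t$ and the verification symbols take $O(nd)$ bits. The codewords and all other random choices take $O(\log^2N)$ bits. Since $n=O(N/M)$, the total is $O((N/M)\log N)$. The construction is dominated by $n$ FFTs of length $P$ and takes time $O(N\log N)$.

\subsection{Computational Complexity}

We must bound the numbers of listed keys and of candidates. Fix a table and an offset $o\in\mathcal O$. Call a block $t$ \emph{close} if $\E_\omega|\ip{\bX_t}{\bV_o}|>\beta$, and \emph{far} otherwise.

\begin{lemma}\label{lem:close}
There are $O(L)$ close blocks.
\end{lemma}

\begin{proof}
Take $s$ close blocks, no two of them adjacent in the graph of Lemma~\ref{lem:text}. Choose unit complex numbers $\phi_t(\omega)$ with $\ip{\phi_t\bX_t}{\bV_o}=|\ip{\bX_t}{\bV_o}|$. By Cauchy--Schwarz and \eqref{eq:text},
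\[
s^2\beta^2\le\E_\omega\Big\|\sum_t\phi_t\bX_t\Big\|^2\le s+s^2\zeta.
\]
Since $\zeta=\beta^2/2$, this gives $s\le2/\beta^2$. If the chosen set is maximal, every close block is in it or adjacent to it. The degree bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:far}
Let $\alpha=(\rho-8\gamma)^2/(1+\gamma)$. A fixed key is listed with probability at most $D^{-\alpha k}$. The key of a fixed far block is listed with probability at most $2D^{-\alpha k}$.
\end{lemma}

\begin{proof}
Condition on frequencies that satisfy \eqref{eq:adm}. For any real orthogonal projections $\Pi_j$ and independent standard Gaussian vectors $\bg'_j$, consider
\[
Z=\sum_j|\ip{\Pi_j\bg'_j}{\bV_o(\omega_j)}|.
\]
Its mean is at most $\sqrt2\sum_j\|\bV_o(\omega_j)\|\le2k$, and it is a $\sqrt{(1+\gamma)k}$-Lipschitz function of $(\bg'_j)_j$. Lemma~\ref{lem:tails}(b) gives
\begin{equation}\label{eq:gauss}
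\PP\big[Z\ge2k+(\rho-8\gamma)\nu k\big]\le\exp\Big(-\frac{(\rho-8\gamma)^2\nu^2k}{2(1+\gamma)}\Big)=D^{-\alpha k}.
\end{equation}
Since $\gamma\nu\ge4$, we have $\theta-1\ge3k+(\rho-8\gamma)\nu k$. Taking every $\Pi_j$ to be the identity proves the first claim.

Now let $t$ be far, and put $W_j=|\ip{\bU_t(\omega_j)}{\bV_o(\omega_j)}|$. By \eqref{eq:win},
\[
\sigma_o(a(t))\le Z+\sum_j|G_j|W_j.
\]
In view of \eqref{eq:gauss}, it suffices to show that the last sum reaches $k$ with unconditional probability at most $D^{-k}$. We have $0\le W_j\le1/\gamma$, and $\E W_j\le\beta+\zeta\le2\beta$ by \eqref{eq:unit}. Convexity and the choice of $\beta$ give
\[
\E(2D)^{|G_j|W_j}\le1+\gamma\,\E W_j\cdot\E(2D)^{|G|/\gamma}\le2.
\]
By independence and Markov's inequality, the probability is at most $2^k/(2D)^k=D^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
The transforms $Y$ and $Y_o$, $o\in\mathcal O$, take time $O(M\log N)$. There are $O(1)$ pairs of a table and an offset. We have $n\le D^k\le Dn$ and $1-\alpha\le\kappa+17\gamma$. By Lemmas~\ref{lem:close} and~\ref{lem:far}, the expected number of listed keys and candidates is $O(n^{\kappa+17\gamma}+L)$.

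A key costs $O(\log N)$ time. A candidate needs $O(N^\gamma)$ estimates and $O(1)$ verifications, each costing $O(\log N)$. Duplicate outputs are removed by sorting. Apart from the transforms, the expected time is therefore
\[
O\big(N^{18\gamma}\log N\cdot((N/M)^\kappa+L)\big)=O\big(N^{\epsilon/2}((N/M)^\kappa+L)\big).
\]
Markov's inequality gives the bound that holds with high probability.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By averaging, fix the random choices of the scheme. The sketch $\Sigma$ is then a function of $\xv$. Let $N'=N-M+1$.

The numbers $1-H(x[i]\mid x[0],\dots,x[i-1],\Sigma)$ are nonnegative and sum to at most $S$. Each $i$ lies in the window at $\tau$ with probability at most $M/N'$. By the chain rule, and because independent flips do not decrease entropy, $H(\yv\mid\Sigma,\tau)\ge M-SM/N'$. Fano's inequality now gives
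\[
\tfrac12\log_2N'-1\le I(\tau;\yv\mid\Sigma)\le SM/N',
\]
which is the first bound.

For each possible sketch value $s$, consider the following procedure on an input $z\in\{\pm1\}^N$. It draws $\tau$, runs the decoder with sketch $s$ on the window of $z$ at $\tau$, and accepts if the decoder outputs $\tau$. For uniform $z$, that window is independent of $\tau$. So the procedure accepts with probability at most $1/N'$ and reads any given coordinate with probability at most $T/N'$.

Let $F_s(\xv)$ be its acceptance probability on a noisy copy of $\xv$. Lemma~\ref{lem:conc} in Appendix~\ref{app:conc} gives
\[
\PP[F_s(\xv)>1/4]\le\exp\big(-\Omega(N/(T\log^3N))\big).
\]
The decoder's success probability is $\E F_\Sigma(\xv)\le\frac14+2^S\exp(-\Omega(N/(T\log^3N)))$. As this is at least $1/2$, the second bound follows.
\end{proof}

\appendices
\section{Tail Bounds}

Besides Hoeffding's inequality, we use four published results. For a sign vector $x$, let $x^i$ denote $x$ with coordinate $i$ flipped.

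\begin{lemma}\label{lem:tails}
Let $u>0$.
\begin{enumerate}
\item[(a)] \cite{Mau} For independent nonnegative $Z_j$,
$\PP[\sum_j(\E Z_j-Z_j)\ge u]\le\exp(-u^2/(2\sum_j\E Z_j^2))$.
\item[(b)] \cite[Thm.~5.6]{BLM} For a $C$-Lipschitz function $f$ of a standard Gaussian vector, $\PP[f\ge\E f+u]\le\exp(-u^2/(2C^2))$.
\item[(c)] \cite[Thm.~10.21]{OD} Let $f$ be a polynomial of degree at most $r$ in independent signs, each taking both values with probability at least $p$. Then $\|f\|_q\le(q/p)^{r/2}\|f\|_2$ for $q\ge2$.
\item[(d)] \cite[Thm.~6.7]{BLM} If $\sum_i(f(x)-f(x^i))_+^2\le V$ for all $x\in\{\pm1\}^N$, then for uniform $x$, $\PP[f>\E f+u]\le\exp(-u^2/(2V))$.
\end{enumerate}
\end{lemma}

\section{Spectra of the Text Blocks}\label{app:text}

\begin{proof}[Proof of Lemma~\ref{lem:text}]
Join two distinct blocks if they are not independent. Every block lies in a window, and only $O(L)$ blocks meet the $L+1$ intervals of that window. So the degrees are $O(L)$.

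Let $t,t'$ be equal or independent. Put $A(h)=\sum_ix_t[i+h]x_{t'}[i]$, where $h$ ranges over $|h|<\ell$, omitting $h=0$ if $t=t'$. For weights $w_h\in[0,1]$, consider
\[
Q=\sum_hw_hA(h)^2=\sum_{h,i,i'}w_h\,x_t[i+h]\,x_{t'}[i]\,x_t[i'+h]\,x_{t'}[i'].
\]
The terms with $i=i'$ are constant and contribute at most $\sum_hw_h/\ell$. Every other nonzero term is a nonconstant monomial in independent signs. It has degree four, unless $t=t'$ and $i'=i\pm h$, when it is a product of two signs at distance $2|h|$. In either case the monomial determines $(h,i,i')$ up to $O(1)$ choices.

So $Q-\E Q$ has $O(\ell^3)$ monomials with coefficients $O(\ell^{-2})$, and its variance is $O(1/\ell)$. Lemma~\ref{lem:tails}(c) with $q=8/\mu$ and Markov's inequality show that, with probability $1-O(N^{-4})$,
\begin{equation}\label{eq:Q}
Q\le\frac1\ell\sum_hw_h+\frac{\zeta^2}2.
\end{equation}

For $t=t'$ and $w_h=1$, Parseval's identity gives $\E_\omega|X_t|^4=1+Q\le4$. Next let $\Delta(h)=\frac1m\sum_{i\in[m]}\ee(-ih/P)$. Expanding the DFTs gives
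\[
\ip{\bX_t(\omega)}{\bX_{t'}(\omega)}-\mathbf 1\{t=t'\}=\sum_hA(h)\Delta(h)\,\ee(-\omega h/P).
\]
The mean square of this expression over $\omega$ is $Q$ with $w_h=|\Delta(h)|^2$. These weights sum to at most $P/m$, and $P/(m\ell)\le8/(\gamma m)\le\zeta^2/2$. Hence \eqref{eq:Q} gives the other two bounds in \eqref{eq:text}. A union bound over the pairs of blocks completes the proof.
\end{proof}

\section{Adaptive Reading of a Noisy String}\label{app:conc}

Notation in this appendix is local, and constants depend only on $p\in(0,1/2)$. A randomized \emph{procedure} adaptively reads a set $J$ of coordinates of an input in $\{\pm1\}^N$, and then accepts or rejects. Its \emph{transcript} consists of its random choices and the values it reads.

Let $b$ have independent sign entries, each equal to $-1$ with probability $p$. We write $\E_x,\PP_x$ when the input is the coordinatewise product $x\odot b$. Define $\xi_i$ by $1+\xi_i=p/(1-p)$ if $b_i=1$, and $1+\xi_i=(1-p)/p$ otherwise. Then $\E\xi_i=0$, $|\xi_i|\le1/p$, and for every function $\phi$,
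\begin{equation}\label{eq:flip}
\E\,\phi(x^i\odot b)=\E\big[(1+\xi_i)\,\phi(x\odot b)\big].
\end{equation}

\begin{lemma}\label{lem:reveal}
Suppose that on a uniform input each coordinate is read with probability at most $\delta$. For a suitable constant $C$, let $\Lambda=C\delta\log^3N$. Then all but a $1/N$ fraction of strings $x$ satisfy $\max_j\PP_x[j\in J]\le\Lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: an inequality for weighted inputs.} This step adapts the proof of the revealment theorem in \cite{SS}. Run the procedure on a uniform input. Let $g$ be a real function of the input, and let $g_r$ be its Fourier--Walsh part of degree $r$. Split $g_r=g_r'+g_r''$, where $g_r'$ collects the monomials that avoid $J$.

Given the transcript, the unread coordinates are uniform. In those coordinates $g_r'$ is homogeneous of degree $r$ and $g_r''$ has smaller degree, so the two are orthogonal. Hence
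\[
\|g_r''\|_2^2=\|g_r\|_2^2-\|g_r'\|_2^2=\sum_{|A|=r}\hat g(A)^2\,\PP[A\cap J\neq\emptyset]\le r\delta\|g_r\|_2^2.
\]
Given the transcript, $\sum_rg_r'$ has second moment at most $\|g\|_2^2$. The triangle inequality gives
\begin{equation}\label{eq:ss}
\|g\,\mathbf 1\{j\in J\}\|_2\le\sqrt\delta\,\Big(\|g\|_2+\sum_{r\ge1}\sqrt r\,\|g_r\|_2\Big).
\end{equation}

\emph{Step 2: the square root of a noisy density is smooth.} Let $\mathcal E\subseteq\{\pm1\}^N$ have uniform measure $\PP[\mathcal E]\ge N^{-2}$. Put $f(z)=\PP[z\odot b\in\mathcal E]/\PP[\mathcal E]$ and $g=\sqrt f$, so that $\|g\|_2=1$. We claim that
\begin{equation}\label{eq:smooth}
\sum_rr^2\|g_r\|_2^2=O(\log^2N).
\end{equation}
The left side equals $\sum_{i,j}\|\partial_i\partial_jg\|_2^2$, where $\partial_ig(z)=(g(z)-g(z^i))/2$.

Fix $z$. For $i\ne j$, let $a_i$ and $a_{ij}$ be the expectations of $\xi_i$ and $\xi_i\xi_j$ given the event $z\odot b\in\mathcal E$. Put $q=2+\ln(1/\PP[z\odot b\in\mathcal E])$. By H\"older's inequality, the expectation of any $\phi(b)$ given this event is at most $e\|\phi\|_q$. Apply this and Lemma~\ref{lem:tails}(c) to $\phi=\sum_ia_i\xi_i$ and to $\phi=\sum_{i<j}a_{ij}\xi_i\xi_j$. We obtain
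\[
\sum_ia_i^2=O(q),\qquad\sum_{i<j}a_{ij}^2=O(q^2).
\]

By \eqref{eq:flip}, flipping coordinate $i$ of $z$ multiplies $f$ by $1+a_i\ge p$. Flipping both $i$ and $j$ multiplies it by $(1+a_i)(1+a_j)+a_{ij}-a_ia_j$. Thus $|\partial_i\partial_ig|=|\partial_ig|\le|a_i|g$, and for $i\ne j$,
\begin{align*}
\frac{4\,\partial_i\partial_jg}{g}={}&\big(1-\sqrt{1+a_i}\big)\big(1-\sqrt{1+a_j}\big)\\
&+\sqrt{(1+a_i)(1+a_j)+a_{ij}-a_ia_j}-\sqrt{(1+a_i)(1+a_j)}.
\end{align*}
The modulus of this is at most $|a_ia_j|+|a_{ij}-a_ia_j|/p$. It follows that $\sum_{i,j}(\partial_i\partial_jg(z))^2=O(f(z)q^2)$. Now $q\le2+2\ln N+\max\{0,\ln(1/f(z))\}$, $\E f=1$, and $u\ln^2u$ is bounded on $(0,1]$. Averaging over $z$ proves \eqref{eq:smooth}.

\emph{Step 3: conclusion.} By Cauchy--Schwarz and \eqref{eq:smooth},
\[
\sum_{r\ge1}\sqrt r\,\|g_r\|_2\le\Big(\sum_{r=1}^N\frac1r\Big)^{1/2}\Big(\sum_rr^2\|g_r\|_2^2\Big)^{1/2}=O(\log^{3/2}N).
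\]
The function $f$ is the density of $x\odot b$ for $x$ uniform on $\mathcal E$. So the square of \eqref{eq:ss} says that the average of $\PP_x[j\in J]$ over $x\in\mathcal E$ is $O(\delta\log^3N)$. For large $C$, the set $\{x:\PP_x[j\in J]>\Lambda\}$ must therefore have measure below $N^{-2}$. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:conc}
Under the hypothesis of Lemma~\ref{lem:reveal}, let $F(x)=\PP_x[\text{accept}]$. For uniform $x$ and $u>0$,
\[
\PP\big[F(x)>\E F+1/N+u\big]\le\exp\big(-p^2u^2/(4\Lambda)\big).
\]
\end{lemma}

\begin{proof}
For $w\in[0,\infty)^N$, put $W_w=\mathbf 1\{\text{reject}\}\exp(-\sum_{j\in J}w_j)$. Define
\[
\Phi(x)=1-\min_w\Big(\E_xW_w+\Lambda\sum_jw_j\Big).
\]
The minimum exists, and $F\le\Phi\le1$. If $\max_j\PP_x[j\in J]\le\Lambda$, then $e^{-s}\ge1-s$ shows that $w=0$ is a minimizer, so $\Phi(x)=F(x)$. By Lemma~\ref{lem:reveal}, $\E\Phi\le\E F+1/N$.

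Fix any $x$, and let $W=W_w$ for a minimizer $w$ at $x$. The derivative of the objective in the direction of increasing $w_j$ is nonnegative, which means that
\begin{equation}\label{eq:kkt}
\E_x[W\mathbf 1\{j\in J\}]\le\Lambda\qquad\text{for all }j.
\end{equation}
Use the same $w$ at $x^j$. By \eqref{eq:flip}, and since an unread $\xi_j$ has mean zero given the transcript,
\[
\Phi(x)-\Phi(x^j)\le c_j:=\E_x[W\xi_j\mathbf 1\{j\in J\}].
\]

For a unit vector $v$ and $s>0$, let
\[
\Gamma=s\sum_{j\in J}v_j\xi_j-\frac{s^2}{2p^2}\sum_{j\in J}v_j^2.
\]
Hoeffding's lemma, applied in the order in which the coordinates are first read, gives $\E_xe^\Gamma\le1$. Since $0\le W\le1$, we have $W\Gamma\le e^\Gamma$. With \eqref{eq:kkt} this yields $s\sum_jv_jc_j\le1+s^2\Lambda/(2p^2)$. Taking $s=p\sqrt{2/\Lambda}$ and maximizing over $v$ gives $\sum_jc_j^2\le2\Lambda/p^2$. The lemma follows by applying Lemma~\ref{lem:tails}(d) to $\Phi$.
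\end{proof}

\end{document}
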